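# The Price of an Unknown Period in Adaptive Least Squares

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A coefficient sequence of power at most one and unknown period at most $Q$ is to be learned from $n$ noisy observations, the squared error being averaged over time. If the noise is only known to be stationary, of finite variance, and mixing in the sense of ergodic theory, then mean square consistency, uniformly in the coefficients, is possible if and only if $Q=O(\log n)$. For a known period $Q=o(n)$ suffices. If the noise covariances are bounded by $m^{-\alpha}$, $0<\alpha<1/2$, the minimax risk has the exact order $\min\{1,n^{-\alpha}(1+Q/\log n)\}$. For a summable monotone bound it has the order $\min\{1,Q^2/n\}$. Even for a fixed unknown period, no procedure is strongly consistent for all mixing noises.**

## I. Introduction

In many communication problems the observations are cyclostationary, and the best linear filter varies periodically. Györfi [3] showed that recursive least squares procedures are strongly consistent under stationarity and moment conditions alone. He extended this to cyclostationary observations of known period by solving one least squares problem for each phase, and he remarked on the usefulness of knowing the period.

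The period is a single integer, so one might expect to learn it along with the coefficients at little cost. For independent Gaussian noise this is so. The aim of this paper is to show that it is not so under general conditions, and to determine the cost.

We prove that the strong consistency result of [3] cannot be extended to an unknown period by any procedure. Mean square consistency is possible for mixing noise, but uniformity over periods up to $Q$ takes a sample size exponential in $Q$. For slowly decaying and for summable covariance bounds we find the minimax risk up to constant factors. All the upper bounds come from one least squares fit. The lower bounds come from noises whose sample paths repeat themselves for a long time although their covariances are small.

## II. Unknown Periods and Dependent Observations

The classical studies of hidden periodicity restrict either the signal or the dependence of the noise. Hannan [6] treated a sinusoid in purely nondeterministic noise, and the tests of Dandawaté and Giannakis [2] assume summable cumulants. For arbitrary waveforms of integer period, Sun, Hart, and Genton [11] considered independent errors. Vogt and Linton [15] allowed strongly mixing errors and a growing set of candidate periods. Without noise, a number of samples of order $Q$ determines the period [12].

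In the negative direction, several prediction and estimation problems are known to have no universal solution for ergodic processes ([4], [9], [10]). We know of no earlier determination of the cost of an unknown period under covariance conditions, or under mixing without a rate.

It is enough to consider the least squares problem with constant regressor,

$$Y_i=V_i+N_i,\qquad i=1,2,\cdots, \tag{1}$$

where $V$ is a real periodic sequence and $EN_i=0$. General regressors are treated at the end of Section III. A *procedure* is a sequence of measurable maps assigning to $Y_1,\cdots,Y_n$ an infinite coefficient sequence $\hat V^n$. As in [3], errors are averaged over time:

$$\|V\|^2=\limsup_{t\to\infty}\frac1t\sum_{i=1}^tV_i^2 .$$

The risk is $E\|\hat V^n-V\|^2$. Let $\mathcal V(Q)$ be the set of sequences with $\|V\|\le1$ having a period at most $Q$.

For a nonincreasing sequence $1=\rho(0)\ge\rho(1)\ge\cdots\ge0$, let $\mathcal N(\rho)$ be the class of zero-mean noises, stationary or not, with $|EN_iN_j|\le\rho(|i-j|)$. Put $\bar\rho(n)=n^{-1}\sum_{m=1}^n\rho(m)$.

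If the period $T\le n$ is known, the recursions of [3] for the model (1) compute the sample mean of each phase. Each phase has at least $n/(2T)$ samples, and

$$T\sum_{1\le j\le n/T}\rho(jT)\le n\bar\rho(n). \tag{2}$$

Therefore the risk for a known period is at most

$$2T/n+4\bar\rho(n). \tag{3}$$

This is to be compared with

$$R_n(Q,\rho)=\inf_{\hat V^n}\ \sup_{V\in\mathcal V(Q),\,N\in\mathcal N(\rho)}E\|\hat V^n-V\|^2 .$$

The sign $\asymp$ denotes equality up to positive factors that do not depend on the integers $n\ge2$ and $Q\ge1$.

*Theorem 1:* a) Assume that $\rho(1)>0$ and that $m^\alpha\rho(m)$ is nondecreasing for some $0<\alpha<1/2$. Then

$$R_n(Q,\rho)\asymp\min\left\{1,\ \rho(n)\left(1+\frac{Q}{\log n}\right)\right\}. \tag{4}$$

b) If $\sum_m\rho(m)<\infty$, then

$$R_n(Q,\rho)\asymp\min\{1,\ Q^2/n\}. \tag{5}$$

c) Let $\rho(m)=m^{-\alpha}$ for $m\ge1$. For $0<\alpha<1/2$, $R_n(Q_n,\rho)\to0$ if and only if $Q_n=o(n^\alpha\log n)$. For $\alpha\ge1/2$, it does so if and only if $Q_n=o(\sqrt n)$.

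For each $n$ and $Q$ the lower bounds use a single stationary noise, whose distribution may be known to the procedure. For $1/2\le\alpha\le1$ we determine only the threshold in c), not the exact order of the risk.

In the sequel, mixing has its meaning from ergodic theory: $P(A\cap\theta^{-m}B)\to P(A)P(B)$ for all events $A,B$, where $\theta$ is the shift. Weak mixing means that $\theta$ has no nonconstant eigenfunction. Under either condition every power of $\theta$ is ergodic, so the procedure of [3] with known period converges to $V$ almost surely.

*Theorem 2:* a) If $Q_n=O(\log n)$, there is a procedure such that

$$\lim_n\sup_{V\in\mathcal V(Q_n)}E\|\hat V^n-V\|^2=0$$

for every zero-mean stationary noise of finite variance whose covariances tend to zero. This includes every such noise that is mixing.

b) If $Q_n/\log n$ is unbounded, there is a zero-mean, stationary, mixing, $\pm1$ valued noise for which every procedure has

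$$\limsup_n\sup_{V\in\mathcal V(Q_n)}E\|\hat V^n-V\|^2\ge1/2 .$$

By (3), known periods up to $o(n)$ can be handled for the same noises. The last theorem shows what fails even when no uniformity is required.

*Theorem 3:* Assume that a procedure satisfies $\|\hat V^n-V\|\to0$ for every periodic $\pm1$ sequence $V$ observed without noise. Then for $V=0$ there are zero-mean, stationary, $\pm1$ valued noises of the following kinds:

a) a mixing one, for which almost surely $\|\hat V^n\|\ge1/2$ infinitely often;

b) a weakly mixing one, for which $\limsup_nP\{\|\hat V^n\|\ge1/2\}=1$.

Thus for a fixed unknown period, weak mixing does not permit even consistency in probability. Mixing permits mean square consistency but not strong consistency. Any known covariance bound $\rho\to0$ permits strong consistency, as shown in Section III.

Several devices in the proofs are borrowed. The frequencies of the fit form the Farey dictionary of [14]. A disturbance that imitates the signal is familiar from arbitrarily varying channels [1]. Kaufman [7] averaged over prime denominators to obtain small Fourier coefficients. The approximation of mixing processes uniformly in the lag follows the idea of Tikhonov's metric [13]. The stagewise deception of a procedure in Theorem 3 is in the manner of [4] and [10].

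## III. Least Squares

The logarithm in (4) has an arithmetic origin. Say that a set $\mathcal M$ of positive integers *covers* $Q$ if every positive integer $T\le Q$ divides some member of $\mathcal M$.

*Lemma 1:* For $0<\gamma\le1$ there is a constant $C$ with the following property. If $H\ge\max\{2,Q^{1+\gamma}\}$, then $Q$ is covered by at most $C(1+Q/\log H)$ integers not exceeding $H$.

*Proof:* The case $Q=1$ is trivial. For $Q\ge2$ it suffices to find a cover by $O(Q/\log Q)$ integers not exceeding $Q^{1+\gamma}$, since these can then be multiplied together in batches of size

$$\left\lfloor\frac{\log H}{(1+\gamma)\log Q}\right\rfloor\ge\frac{\log H}{4\log Q}.$$

We may assume that $Q$ is large.

Put $\Lambda=(\gamma/2)\log_2Q$ and $B=\lfloor\Lambda/60\rfloor$. A prime $p$ has level $b$ if $2^b\le p<2^{b+1}$, and it is called small if $b\le B$. By Chebyshev's estimate there are at most $2^{b+1}/b$ primes of level $b$.

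For each $k\ge1$ make the following partition of the small primes. The primes of level $b$ are split into at most $1+2k2^b/\Lambda$ groups, each having at most $\lceil\Lambda/(kb)\rceil$ members. Give each such group the weight $2^{-b}$. The total weight of the groups in the $k$th partition is at most $1+k/30$.

The weight of a multiset of groups is the product of their weights. Let $h_{k,j}$ be the total weight of all multisets of $j$ groups from the $k$th partition. Since $(1-u)^{-1}\le e^{2u}$ for $0\le u\le3/4$,

$$h_{k,j}\le(2/3)^j\prod_{\text{groups}}\left(1-\tfrac32\,2^{-b}\right)^{-1}\le(2/3)^je^{3+k/10}.$$

In particular,

$$h_{k,k}+h_{k,k-1}=O\big((3/4)^k\big). \tag{6}$$

Write $T\le Q$ as $T=rp_1\cdots p_k$, where the $p_i$ are small primes, repetitions allowed, and $r$ has no small prime factor. Define $M(T)$ by replacing each $p_i$ with the product of its group in the $k$th partition. If $k=0$, put $M(T)=T$ and $h_{0,0}=1$. A replacement at level $b$ introduces fewer than $\Lambda/(kb)$ additional primes, each below $2^{2b}$. Hence $T$ divides $M(T)$, and

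$$M(T)\le T2^{2\Lambda}\le Q^{1+\gamma}.$$

The number $M(T)$ is determined by $k$, $r$, and the multiset of groups. If that multiset has weight $x$, then $r\le Qx$. We count the values of $M(T)$ in three cases.

Suppose first that $r>1$. By the upper bound sieve [5], for all $z>0$ and $y\ge2$ the number of integers in $(1,z]$ with no prime factor below $y$ is $O(z/\log y)$. Taking $y=2^{B+1}$ and using (6), we get $O(Q/\log Q)\sum_kh_{k,k}=O(Q/\log Q)$ values.

Suppose next that $r=1$ and that some $p_i$ has a level $b$ with $2^b\ge\Lambda$. If the other $k-1$ groups have weight $x'$, then $2^b\le Qx'$. The number of possibilities for the group of $p_i$ is at most

$$\sum_{b:\ \Lambda\le2^b\le Qx'}\frac{(1+2k)2^b}{\Lambda}\le\frac{2(1+2k)Qx'}{\Lambda}.$$

Summing over the other groups and over $k$, we again get $O(Q/\log Q)$ values by (6).

In the remaining case all prime factors of $T$ are below $2\Lambda$. Since $1\le(Q/T)^{1/2}$, the number of such $T$ is at most

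$$\sqrt Q\prod_{p<2\Lambda}(1-p^{-1/2})^{-1}=\sqrt Q\,e^{O(\sqrt\Lambda)}=O(Q/\log Q).\qquad\blacksquare$$

Let $F$ be the set of fractions in $[0,1)$ with denominator at most $Q$. Let $\mathcal T$ be the space of real sequences of the form $v_t=\sum_{\lambda\in F}c_\lambda e^{2\pi\mathrm i\lambda t}$. It contains every sequence of period at most $Q$, and $\|v\|^2=\sum|c_\lambda|^2$. Write $(u,v)_n=\sum_{i\le n}u_iv_i$ and $|v|_n^2=(v,v)_n$.

The inequality of Montgomery and Vaughan [8] gives, for frequencies that are $\delta$-separated modulo one,

$$\big|\,|v|_n^2-n\textstyle\sum|c_\lambda|^2\big|\le\delta^{-1}\sum|c_\lambda|^2 .$$

The points of $F$ are $Q^{-2}$-separated, so for $n\ge2Q^2$

$$\frac n2\|v\|^2\le|v|_n^2\le\frac{3n}2\|v\|^2,\qquad v\in\mathcal T. \tag{7}$$

For $n\ge2Q^2$ define

$$\hat V^n=\arg\min_{v\in\mathcal T}|Y-v|_n^2, \tag{8}$$

and otherwise put $\hat V^n=0$. This procedure uses neither $\rho$ nor a cover. The cover enters only in its analysis.

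*Lemma 2:* Let $n\ge2Q^2$, and let $\mathcal M\subset\{1,\cdots,n\}$ cover $Q$. For every $V$ of period at most $Q$ and every $N\in\mathcal N(\rho)$,

$$E\|\hat V^n-V\|^2\le6\sum_{M\in\mathcal M}\left(\frac Mn+2\bar\rho(n)\right). \tag{9}$$

*Proof:* The error $\Delta=\hat V^n-V$ belongs to $\mathcal T$, and the normal equations give $|\Delta|_n^2=(N,\Delta)_n$. Assign each reduced denominator to one of its multiples in $\mathcal M$. This splits the frequencies, so that $\Delta=\sum_M\Delta_M$, where $\Delta_M\in\mathcal T$ has period $M$ and $\sum_M\|\Delta_M\|^2=\|\Delta\|^2$.

Let $P_M$ be the orthogonal projection of $\mathbb R^n$ onto the sequences of period $M$. By (7),

$$\frac n2\|\Delta\|^2\le\sum_M(P_MN,\Delta_M)_n\le\Big(\sum_M|P_MN|_n^2\Big)^{1/2}\Big(\frac{3n}2\Big)^{1/2}\|\Delta\|.$$

Thus $\|\Delta\|^2\le(6/n)\sum_M|P_MN|_n^2$. Since $P_M$ averages over residue classes, (2) gives

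$$E|P_MN|_n^2\le M\Big(1+2\sum_{1\le j\le n/M}\rho(jM)\Big)\le M+2n\bar\rho(n).\qquad\blacksquare$$

*Proof of the upper bounds in Theorem 1:* The estimate zero has risk at most one. For $n\ge2Q^2$ the cover $\{1,\cdots,Q\}$ gives the bound $6Q^2/n+12Q\bar\rho(n)$. This proves the upper bound in (5). It also proves sufficiency in c) for $\alpha\ge1/2$, where $\bar\rho(n)=O(n^{-1/2})$.

Under the conditions of a), we have $\bar\rho(n)\le2\rho(n)$ and $\rho(n)\ge\rho(1)n^{-\alpha}$. We may assume that $n$ is large and that $\rho(n)Q\le\log n$, so that $Q=O(n^\alpha\log n)$. Choose $\gamma$ with $\alpha(1+\gamma)<1/2$. Then $n\ge2Q^2$, and Lemma 1 applies with $H=\sqrt n$. By (9),

$$E\|\hat V^n-V\|^2\le C\left(1+\frac Q{\log n}\right)\left(n^{-1/2}+\bar\rho(n)\right). \tag{10}$$

The last factor is $O(\rho(n))$, which proves the upper bound in (4). ∎

*Proof of Theorem 2a):* After scaling, the noise belongs to $\mathcal N(\rho)$ for some $\rho\to0$. For $Q_n=O(\log n)$ and large $n$, Lemmas 1 and 2 again give (10), whose right-hand side tends to zero. ∎

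If a bound $\rho\to0$ is known, take $Q_n=\lceil\log n\rceil$ and update (8) only at times along which the right-hand side of (10) is summable. The resulting procedure is strongly consistent for every periodic $V$ and every $N\in\mathcal N(\rho)$.

For comparison, let the noise be independent standard Gaussian, let $n\ge2Q^2$, and minimize $|Y-v|_n$ over the sequences of period at most $Q$. The error $\Delta$ lies in one of $Q$ fixed spaces of dimension at most $2Q$, and $|\Delta|_n^2\le2(N,\Delta)_n$. So $|\Delta|_n^2$ is at most four times the largest of $Q$ chi-square variables with at most $2Q$ degrees of freedom. By (7) the risk is $O(Q/n)$, as for a known period.

Finally, consider pairs $(X_i,Y_i)$ with $L$-dimensional regressors, as in [3]. Assume that $A_i=EX_iX_i^T$ and $W_i=EX_iY_i$ have a common period at most $Q$. Assume that $A_i\ge\mu I$ with $\mu>0$, and that the Wiener–Hopf solutions $V_i=A_i^{-1}W_i$ satisfy $|V_i|\le\beta$ for a known $\beta$. Assume also that each centered entry of $X_iX_i^T$ and $X_iY_i$ forms a sequence in $\mathcal N(\rho)$, up to a constant factor.

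Apply (8) to each entry, and let $\hat V_i$ minimize $|\hat A_iv-\hat W_i|$ over $|v|\le\beta$. Comparison with $v=V_i$ gives

$$\mu|\hat V_i-V_i|\le|A_i\hat V_i-W_i|\le2\big(\beta|\hat A_i-A_i|+|\hat W_i-W_i|\big),$$

with Euclidean norms for vectors and matrices. The upper bounds therefore carry over with other constants. The lower bounds below already hold for $L=1$ and $X_i=1$.

## IV. Examples

The lower bounds in Theorems 1 and 2 rest on a symmetry between signal and noise.

*Lemma 3:* Let the noise be $N'+G$. Suppose that on an event $A$ of positive probability we have $N'_i=S_i$ for $1\le i\le n$, where $S$ is a random element of $\mathcal V(Q)$. Suppose that $S$ and $-S$ have the same distribution given $A$, and that $G$ is independent of $(N',A,S)$. Then for every procedure

$$\sup_{V\in\mathcal V(Q)}E\|\hat V^n-V\|^2\ge\tfrac12P(A)\,E(\|S\|^2\mid A).$$

*Proof:* Draw $V$ independently from the distribution of $S$ given $A$. Given $A$, the observations $V_i+S_i+G_i$ are symmetric in the independent, identically distributed pair $V,S$. Hence $\|\hat V^n-V\|^2$ and $\|\hat V^n-S\|^2$ have the same conditional expectation. Their sum is at least $\|V-S\|^2/2$. On periodic sequences $\|\cdot\|$ comes from an inner product, so by the sign symmetry $\|V-S\|^2/2$ has conditional expectation $E(\|S\|^2\mid A)$. ∎

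The noises are built by two operations on zero-mean stationary processes.

*Periodization.* The process $\operatorname{Per}_TN$ has the values $N_{(t+\tau)\bmod T}$, where $\tau$ is independent of $N$ and uniform on $\{0,\cdots,T-1\}$. It is stationary, and its paths have period $T$. We also allow $T$ to be random and independent of $N$.

*Restarting.* Place a cut between each two consecutive integers independently with probability $1/\ell$. The process $\operatorname{Res}_\ell U$ agrees on each resulting block with its own independent copy of $U$. It is stationary. It is also mixing, because two words are independent, with their usual distributions, given that there is a cut in the gap between them. Its covariance at lag $m\ge0$ is

$$(1-1/\ell)^m\,EU_0U_m. \tag{11}$$

There is no cut between $1$ and $n$ with probability at least $1/e$ if $\ell=n$, and at least $1-1/n$ if $\ell\ge n^2$.

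We use one more fact. Let $Q\ge4$, and let $T$ be uniform on the primes in $(Q/2,Q]$. There are at least $cQ/\log Q$ such primes, and at most $\log m/\log(Q/2)$ of them divide $m$. Thus

$$P\{T\text{ divides }m\}\le C\,\frac{\log m}{Q},\qquad m\ge1. \tag{12}$$

### *Repeated Words*

We prove the lower bound in (4). Let $\xi$ be a sequence of independent fair signs. For $0<a\le1$ put

$$N=a\operatorname{Res}_n\operatorname{Per}_T\xi .$$

If $T\le Q$, Lemma 3 with $G=0$ gives a risk of at least $a^2/(2e)$. By (11), the covariance at lag $m$ lies between zero and $a^2e^{-m/n}P\{T\text{ divides }m\}$. The assumptions on $\rho$ imply

$$\rho(m)\ge\rho(n)\min\{1,(n/m)^{1/2}\}. \tag{13}$$

For $T=1$, (13) shows that $N\in\mathcal N(\rho)$ when $a^2=\rho(n)$.

For $Q\ge4$ we may instead take the random prime $T$ of (12). We have

$$e^{-m/n}\log m\le C'\min\{1,(n/m)^{1/2}\}\log n .$$

Therefore $N\in\mathcal N(\rho)$ when $a^2=c\min\{1,\rho(n)Q/\log n\}$, with a small absolute constant $c>0$. The better of the two choices proves (4), and with it the part of c) concerning $\alpha<1/2$. ∎

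### *White Noise*

Let $U_t=a\cos2\pi(\lambda t+\varphi)$, where $\lambda$ is uniform on $F$ and $\varphi$ is independent and uniform on $[0,1)$. For $a\le1$ the paths of $U$ lie in $\mathcal V(Q)$, and $E\|U\|^2=a^2/2$. By (11), $N'=\operatorname{Res}_nU$ has on $[0,1)$ the spectral density

$$f(x)=\frac{a^2}{2|F|}\sum_{\lambda\in F}K(x-\lambda),\qquad K(x)=\sum_m(1-1/n)^{|m|}e^{2\pi\mathrm imx}.$$

The Poisson kernel $K$ is even, decreases on $[0,1/2]$, has integral one, and satisfies $K(0)<2n$. The points of $F$ are $Q^{-2}$-separated, so the sum over $\lambda$ is at most $4n+Q^2$.

The number of coprime pairs in $\{1,\cdots,Q\}^2$ is $2|F|-1$. It is at least $Q^2(1-\sum_pp^{-2})\ge Q^2/2$, so $|F|\ge Q^2/4$. It follows that $f\le1$ when

$$a^2=\tfrac1{10}\min\{1,Q^2/n\}.$$

Let $G$ be an independent stationary Gaussian process with spectral density $1-f$. Then $N'+G$ is uncorrelated with variance one, and so belongs to every class $\mathcal N(\rho)$. Lemma 3 gives

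$$R_n(Q,\rho)\ge\frac1{40e}\min\{1,Q^2/n\}\qquad\text{for every }\rho .$$

This completes the proof of Theorem 1. ∎

### *A Mixing Noise that Repeats Itself*

For Theorem 2b) one noise must work at infinitely many sample sizes. We obtain it by iterating the two operations. From now on all processes are stationary, $\pm1$ valued, and invariant in distribution under a change of sign. Both operations preserve these properties.

Fix a word length $k$. For $m\ge0$, let $D_m(U,N)$ be the total variation distance between the distributions, under $U$ and under $N$, of the pair of words at positions $1,\cdots,k$ and $m+1,\cdots,m+k$. Thus $D_0$ compares single words. Put $D=\sup_mD_m$.

If $N$ is mixing and $\eta>0$, there is a $d\ge k$ such that for all $m\ge d$ the joint distribution of the two words of $N$ is within $\eta$ of the product of its marginals.

*Lemma 4:* For such $N,k,\eta,d$ the following hold.

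i) $D_m(\operatorname{Per}_TN,N)\le2d/T$ if $m<d$. Also, $D_m(\operatorname{Per}_TN,N)\le2\eta+2d/T$ if $m$ is at distance at least $d$ from every multiple of $T$.

ii) For every $U$, $\ell$, and $m$,

$$D_m(\operatorname{Res}_\ell U,N)\le e^{-m/\ell}D_m(U,N)+2D_0(U,N)+\eta+2d/\ell .$$

*Proof:* i) Condition on $\tau$. If $m<d$, then except with probability $2d/T$ the index does not wrap around within $1,\cdots,m+k$, and the two distributions agree. In the other case, except with probability $2k/T$ neither word contains a wrap. The words are then words of $N$ at a lag congruent to $m$ modulo $T$, which has absolute value at least $d$. Both distributions are therefore within $\eta$ of the same product.

ii) Condition on the cuts. With probability at most $e^{-m/\ell}$ there is no cut within $1,\cdots,m+k$, and the distance is then $D_m(U,N)$. For $m<d$ the complementary event has probability at most $2d/\ell$. For $m\ge d$, a cut falls inside one of the words with probability at most $2k/\ell$. In the remaining case the words are independent words of $U$, and the distance is at most $2D_0(U,N)+\eta$. ∎

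We also need a passage to the limit. Suppose that $N^{(0)},N^{(1)},\cdots$ are mixing, that $k_j\uparrow\infty$, and that

$$D(N^{(j)},N^{(j-1)})\le2^{-j}\quad\text{for word length }k_j. \tag{14}$$

Since $D$ is nondecreasing in the word length, the finite-dimensional distributions converge to those of a process $N^*$, and

$$D(N^*,N^{(j)})\le2^{-j}\quad\text{for word length }k_{j+1}. \tag{15}$$

This approximation is uniform in the lag, so $N^*$ is mixing.

*Proof of Theorem 2b):* Start with $N^{(0)}=\xi$ and $k_0=n_0=1$. At stage $j$ put $N=N^{(j-1)}$, choose $k_j>\max\{k_{j-1},n_{j-1}\}$, put $\eta=2^{-j}/4$, and take the corresponding $d$.

Let $n$ run through a sequence along which $Q_n/\log n\to\infty$. Let $T$ be uniform on the primes in $(Q_n/2,Q_n]$, and put $U=\operatorname{Per}_TN$. By Lemma 4i) and (12),

$$D_0(U,N)\le\frac{4d}{Q_n},\qquad D_m(U,N)\le2\eta+\frac{4d}{Q_n}+\frac{2Cd\log(m+d)}{Q_n}.$$

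For $\ell=n^2$ we have $\sup_me^{-m/\ell}\log(m+d)=O(\log n)$. Lemma 4ii) therefore gives

$$D(\operatorname{Res}_{n^2}U,N)\le3\eta+o(1).$$

Choose $n=n_j\ge k_j$ so that the right-hand side is at most $2^{-j}$, and put $N^{(j)}=\operatorname{Res}_{n_j^2}U$. Then (14) holds.

With probability at least $1-1/n_j$, the first $n_j$ values of $N^{(j)}$ agree with a $\pm1$ sequence of period at most $Q_{n_j}$. By (15), the corresponding event $A$ for the mixing process $N^*$ has probability at least $1-1/n_j-2^{-j}$. On $A$, let $S$ be the periodic extension of these values having the least period. Then $\|S\|=1$, and Lemma 3 bounds the maximal risk at time $n_j$ from below by $(1-1/n_j-2^{-j})/2$. ∎

### *A Fixed Unknown Period*

For the procedure of Theorem 3, call $n$ *sufficient for* $T$ if $n\ge T$ and $\|\hat V^n\|\ge1/2$ whenever the observations agree with a $\pm1$ sequence of period $T$. There are finitely many such sequences, and each has norm one. By the assumed consistency, every large $n$ is sufficient for $T$.

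*Proof of Theorem 3a):* Start with $N^{(0)}=\xi$. At stage $j$ put $N=N^{(j-1)}$. Choose $k_j$ larger than $k_{j-1}$ and than all sample sizes used earlier. Put $\eta=2^{-j}/17$, take the corresponding $d$, and let $J\ge1/\eta$ be an integer.

Choose successively $T_1,n_1,\cdots,T_J,n_J$ so that $n_i$ is sufficient for $T_i$ and the intervals $[T_i-d,n_i^4]$ are disjoint and increasing. Put

$$U^{(i)}=\operatorname{Res}_{n_i^2}\operatorname{Per}_{T_i}N .$$

If $T_1\ge k_j$ is large enough, Lemma 4 gives $D_m(U^{(i)},N)\le4\eta$ for every $m$ outside the $i$th interval.

Let $U=U^{(I)}$, where $I$ is independent and uniform on $\{1,\cdots,J\}$. Each lag belongs to at most one of the intervals, so $D(U,N)\le4\eta+1/J\le5\eta$. Put $N^{(j)}=\operatorname{Res}_{n_J^2}U$. This process is mixing, and Lemma 4ii) gives $D(N^{(j)},N)\le17\eta$, which is (14).

With probability at least $1-2/n_1$, neither restart has a cut between $1$ and $n_I$. The first $n_I$ values then have period $T_I$, and $\|\hat V^{n_I}\|\ge1/2$. By (15), under the mixing noise $N^*$,

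$$P\{\|\hat V^n\|\ge1/2\text{ for some }n\ge k_j\}\ge1-2/k_j-2^{-j}.$$

Letting $j\to\infty$ proves the assertion. ∎

*Proof of Theorem 3b):* Start again with $N^{(0)}=\xi$ and $k_0=n_0=1$. Given the mixing process $N^{(j-1)}$, choose $m_j$ so that its words of length $j$ at lag $m_j$ are within $2^{-j}$ of being independent. Take $k_j>\max\{k_{j-1},n_{j-1},m_j+j\}$, then $T\ge2^{j+1}k_j$, and then $n_j$ sufficient for $T$. Put

$$N^{(j)}=\operatorname{Res}_{n_j^2}\operatorname{Per}_TN^{(j-1)}.$$

A word of length $k_j$ contains a wrap or a cut with probability at most $2^{-j}$. Thus (14) and (15) hold with $D_0$ in place of $D$.

Under the limit $N^*$, words of length $j$ at lag $m_j$ are within $O(2^{-j})$ of being independent. It follows that $E(\bar g\cdot g\circ\theta^{m_j})\to|Eg|^2$ for every square integrable $g$. This excludes nonconstant eigenfunctions, so $N^*$ is weakly mixing. On the other hand, as before,

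$$P\{\|\hat V^{n_j}\|\ge1/2\}\ge1-1/n_j-2^{-j}.\qquad\blacksquare$$
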